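# MAXIMUM ENTROPY SELECTS THE PHYSICAL MEASURE UNDER SHORT-TIME SELF-CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A chaotic flow has many invariant measures, but simulations observe only the physical ones. A sampler trained to be unchanged by short evolutions has no evident reason to prefer them, since every unstable periodic orbit passes the same test. We prove that entropy supplies a selection rule. Among all densities whose short-time invariance residual, measured in relative entropy, is at most $\varepsilon$, take the one with the largest Gibbs entropy. If the flow contracts volume at a constant rate, as Lorenz–63 and Galerkin fluid models do, this density converges to the physical statistics whenever they exist. The result needs no hyperbolicity, mixing, noise, or stationary data. We also find the sharp tradeoff between entropy and residual, and show that approaching it certifies a sampler on the Lorenz attractor. For variable contraction, we compute the limit on every mixing hyperbolic attractor in $\mathbb R^d$. It is the uniform average of the equilibrium states between the unstable and stable geometric potentials, and it is physical exactly when all periodic orbits have the same mean contraction. One auxiliary coordinate restores physical selection for every smooth flow.

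## 1 INTRODUCTION

Mean transport, spectra, and correlations in saturated turbulence are expectations under an invariant measure. Invariance alone does not determine this measure. Laminar states and unstable periodic orbits also carry invariant measures, often with very different statistics. The physical measure is distinguished by the long-time behavior of a positive volume of initial conditions.

The Invariant Measure Generator (IMG) of Anonymous (2027) trains a flow-matching sampler to agree with its own evolution over short random durations. That work bounds the invariance residual by a velocity-matching loss and reports accurate turbulent statistics. It leaves open which invariant measure is selected and what happens as the targets move. Behind both issues is a basic question: can a criterion that involves only short evolutions single out the physical measure?

In equilibrium statistical mechanics, the answer is to maximize entropy among stationary densities (Jaynes, 1957). This rule is empty for a volume-contracting flow, where every invariant measure is singular and has Gibbs entropy $-\infty$. A generative flow, however, has a density and is only approximately invariant. This suggests maximizing entropy at a fixed self-consistency error and then sending the error to zero. We determine the outcome of this procedure.

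The paper contains three contributions. **(1)** For constant contraction, the procedure recovers the physical statistics with no assumption beyond their existence (Theorem 1). After one coordinate is added, the same holds for every smooth flow (Corollary 1). Long-time physical statistics are therefore always a limit of solutions of strictly convex, short-time, data-free problems. **(2)** We find the sharp entropy cost of self-consistency and prove selection for approximate optimizers (Theorem 2) and for entropy-penalized training with moving targets (Theorem 4). **(3)** We identify the selected measure for variable contraction on hyperbolic attractors (Theorem 3), which shows that constant mean contraction is necessary there. We also show that the principle fails for the Wasserstein residual (Proposition 1).

## 2 RELATED WORK

Sinai–Ruelle–Bowen (SRB) measures of hyperbolic attractors satisfy a variational principle (Bowen & Ruelle, 1975). It involves Kolmogorov–Sinai entropy and unstable directions, which are defined through infinitely long orbits. Zero-noise limits recover SRB measures under hyperbolicity assumptions (Cowieson & Young, 2005). Korda et al. (2021) compute invariant measures by convex optimization and target the physical one using moments from a long simulation. Maximum-entropy methods for transfer operators (Ding, 1998; Bose & Murray, 2007) approximate invariant densities, which do not exist under strict volume contraction.

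A second line of work applies maximum entropy to forced and damped fluids (Edwards & McComb, 1969). Verkley & Severijns (2014) impose stationarity of a few observables together with a measured mean energy. These are approximate closures, and the relevance of maximum entropy away from equilibrium has been questioned (Auletta et al., 2017). To our knowledge, no earlier principle of this kind has been proved to recover singular physical measures.

The closest constructions are those of Zubarev (1974) and Turkington (2013). Zubarev adds a small source to the Liouville equation and obtains a weighted average of evolved densities. Our optimizer is also such an average, but its source and weights are outputs of a static problem. Turkington minimizes an information-theoretic Liouville residual to derive reduced models of Hamiltonian systems.

Our proofs use the classical representation of dissipative flows as translations (Krengel, 1968), the variational form of Fisher information (Huber, 1981), and the large-deviation use of the volume lemma (Kifer, 1990). Parmenter & Pollicott (2022) construct individual equilibrium states by reweighting volume. The family in Theorem 3 is the one underlying the fluctuation theorem of Gallavotti & Cohen (1995).

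## 3 BACKGROUND

### 3.1 Invariant and Physical Measures

Let $F$ be a $C^2$ vector field on $\mathbb R^d$ with flow $\Phi^t$. Fix a compact set $U$ of positive volume with $\Phi^tU\subseteq U$ for all $t\ge0$, and let $m$ be normalized volume on $U$. We write $\mathcal P_tq=(\Phi^t)_\sharp q$ and $q(\varphi)=\int\varphi\,dq$. Convergence of measures is weak convergence.

When the limits exist, define

$$\mu_u=\lim_{T\to\infty}\frac1T\int_0^T\delta_{\Phi^tu}\,dt,\qquad \mu_{\rm phys}=\lim_{T\to\infty}\frac1T\int_0^T\mathcal P_tm\,dt.\tag{1}$$

A measure $\mu$ is *physical* if its basin $\{u:\mu_u=\mu\}$ has positive volume. If one basin has full volume in $U$, then $\mu_{\rm phys}=\mu$. If several basins together have full volume, $\mu_{\rm phys}$ weights their measures by basin volume.

The flow has *constant contraction* if $\operatorname{div}F=-\gamma$ for a constant $\gamma>0$. Deterministic Lorenz–63 has this property. The divergence is also constant for the usual periodic discretizations of the Navier–Stokes, Kuramoto–Sivashinsky, and Hasegawa–Wakatani equations on zero-mean fields. Indeed, the divergence of a translation-equivariant quadratic term is a translation-invariant linear functional, so it vanishes on such fields.

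### 3.2 Flow Matching and Relative Entropy

Let $\pi$ be the standard Gaussian. For independent $u_0\sim\pi$ and $u_1\sim p$, let $p_\tau$ be the law of $u_\tau=(1-\tau)u_0+\tau u_1$. Its marginal velocity is $v^p_\tau(u)=\mathbb E[u_1-u_0\mid u_\tau=u]$ (Lipman et al., 2023). In these variables, the mismatched-estimation identity of Verdú (2010) reads

$$\mathrm{KL}(p\|q)=\int_0^1\frac{\tau}{1-\tau}\,\mathbb E_{p_\tau}\|v^p_\tau-v^q_\tau\|^2\,d\tau.\tag{2}$$

Relative entropy is thus a flow-matching loss with likelihood weighting. We use Eq. 2 only to interpret the results.

## 4 METHOD

As in IMG, fix a maximum duration $\Delta T>0$ and draw $\delta t\sim\mathcal U(0,\Delta T)$. For a probability measure $q$ on $U$, define the *residual* and the *entropy deficit* by

$$\mathcal R(q)=\mathbb E\,\mathrm{KL}(\mathcal P_{\delta t}q\,\|\,q),\qquad \mathcal H(q)=\mathrm{KL}(q\|m).\tag{3}$$

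Up to a constant, $\mathcal H$ is minus the Gibbs entropy. We study

$$\mathcal H_*(\varepsilon)=\min\{\mathcal H(q):\mathcal R(q)\le\varepsilon\}.\tag{4}$$

For every $\varepsilon>0$, this convex problem has a unique solution $q_\varepsilon$ (Appendix A.1). The duration $\Delta T$ may be arbitrarily short and stays fixed as $\varepsilon\to0$.

### 4.1 Maximum-Entropy Self-Consistency

Let $-a_1=-2.3381\ldots$ be the first zero of the Airy function $\mathrm{Ai}$, and set $c_*=(2a_1)^{3/2}/9\approx1.124$.

**Theorem 1 (Maximum entropy selects the physical measure).** *Assume $\operatorname{div}F=-\gamma<0$.*

*(i) If $\mu_{\rm phys}$ exists, then $q_\varepsilon\to\mu_{\rm phys}$ as $\varepsilon\to0$.*

*(ii) There is a probability measure $\nu$, independent of $\varepsilon$ and $\Delta T$, such that*

$$m=\int_0^\infty\gamma e^{-\gamma t}\,\mathcal P_t\nu\,dt,\qquad q_\varepsilon=\int_0^\infty w_\varepsilon(t)\,\mathcal P_t\nu\,dt.\tag{5}$$

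*The probability density $w_\varepsilon$ depends only on $\gamma,\Delta T,\varepsilon$. If $t\sim w_\varepsilon$, then $t\sqrt\varepsilon/\Delta T$ converges in law to the density $w_*(s)\propto\mathrm{Ai}(3s/\sqrt{2a_1}-a_1)^2$ on $[0,\infty)$.*

*(iii) As $\varepsilon\to0$,*

$$\mathcal H_*(\varepsilon)=(c_*+o(1))\,\frac{\gamma\,\Delta T}{\sqrt\varepsilon}.\tag{6}$$

The proof rests on one observation. Almost every state entered $U$ a finite time ago, so it has an entry point and an age. Constant contraction makes these independent under $m$. The dynamics changes only the age, so any preference among entry points costs entropy and does nothing to lower the residual. The optimizer therefore weights trajectories exactly as volume does. A small residual then forces it to spread over a long stretch of each trajectory. Appendix A gives the proof.

### 4.2 Approximate Optimizers

Selection does not require solving Eq. 4 exactly.

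**Theorem 2 (Stability and certification).** *Assume $\operatorname{div}F=-\gamma<0$. Let $\mathcal R(\tilde q_\varepsilon)\le\varepsilon$ along a sequence $\varepsilon\to0$.*

*(i) Suppose $\mu_u$ exists for $m$-almost every $u$. If $\mathcal H(\tilde q_\varepsilon)\le\mathcal H_*(\varepsilon)+O(1)$, every limit point of $\tilde q_\varepsilon$ has the form $\int\mu_u\,m'(du)$ with $m'\ll m$. In particular, $\tilde q_\varepsilon\to\mu$ if $\mu$ has a full-volume basin.*

*(ii) Suppose $\mu$ has a full-volume basin and, for all continuous $\varphi$ and all $\delta>0$,*

$$\limsup_{T\to\infty}\frac1T\log m\left\{\left|\frac1T\int_0^T\varphi\circ\Phi^t\,dt-\mu(\varphi)\right|>\delta\right\}<0.\tag{7}$$

*Then $\mathcal H(\tilde q_\varepsilon)\le(1+o(1))\mathcal H_*(\varepsilon)$ already implies $\tilde q_\varepsilon\to\mu$.*

**A short-time certificate.** Eq. 7 holds in a trapping region of the classical Lorenz attractor (Araújo, 2007, Corollary C; see also Araújo et al., 2019). By part (ii) and Eq. 6, for each weak neighborhood $V$ of its physical measure there is $c>0$ such that every $q$ of finite entropy satisfies

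$$\mathcal R(q)\le c\quad\text{and}\quad\mathcal H(q)\sqrt{\mathcal R(q)}\le(1+c)\,c_*\gamma\Delta T\quad\Longrightarrow\quad q\in V.$$

The test uses two numbers and does not depend on how $q$ was trained.

**Least-energy velocities.** The difference $\mathrm{KL}(q\|\pi)-\mathcal H(q)$ is bounded over laws on $U$. Part (i) therefore applies if Eq. 4 minimizes $\mathrm{KL}(q\|\pi)$ instead. By Eq. 2, this amounts to choosing the nearly self-consistent marginal velocity closest to that of the prior.

## 5 RESULTS

We next ask what happens when contraction varies, when the residual is measured in Wasserstein distance, and when training uses frozen targets.

### 5.1 Variable Contraction

Suppose $\Lambda=\bigcap_{t\ge0}\Phi^tU$ lies in the interior of $U$ and is a topologically mixing hyperbolic attractor without equilibria. Let $\chi=\frac{d}{dt}\big|_{t=0}\log|\det D\Phi^t|_{E^u}|$ be its unstable expansion rate, and let $h$ denote Kolmogorov–Sinai entropy. For continuous $f$, define

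$$\Pi(f)=\max\{h(\mu)+\mu(f-\chi):\mu\text{ an invariant probability on }\Lambda\}.\tag{8}$$

Let $\mu_\beta$ be the unique maximizer for $f=\beta\operatorname{div}F$. Then $\mu_0$ is the physical measure, and $\mu_1$ is the equilibrium state of the geometric potential of the reversed flow.

**Theorem 3 (The selected measure on a hyperbolic attractor).** *In this setting, suppose $\mathcal R(\tilde q_\varepsilon)\le\varepsilon$ and $\mathcal H(\tilde q_\varepsilon)\le(1+o(1))\mathcal H_*(\varepsilon)$. Then*

$$\tilde q_\varepsilon\longrightarrow\bar\mu:=\int_0^1\mu_\beta\,d\beta.\tag{9}$$

*If $\operatorname{div}F$ has the same average on every periodic orbit in $\Lambda$, then $\bar\mu=\mu_0$. Otherwise $\bar\mu$ and $\mu_0$ are mutually singular.*

Contraction at a given age raises the density at all later ages on the same trajectory. If a fraction $\beta$ of the mass is older, entropy maximization tilts that part of the trajectory by $\beta\operatorname{div}F$. This fraction is uniformly distributed whatever the age distribution is, which explains Eq. 9. Appendix C gives the proof.

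The bias can be removed for any flow, with no hyperbolicity assumption.

**Corollary 1 (Selection for every flow).** *Let $F$ and $U$ be as in Section 3.1, and suppose $\mu_{\rm phys}$ exists. Choose $\gamma>\max_U|\operatorname{div}F|$ and solve Eq. 4 on $U\times[-1,1]$ for*

$$\dot u=F(u),\qquad\dot y=-(\gamma+\operatorname{div}F(u))\,y.\tag{10}$$

*The $u$-marginal of the solution converges to $\mu_{\rm phys}$.*

*Proof.* The extended field is $C^1$, has divergence $-\gamma$, and leaves $U\times[-1,1]$ forward invariant. Since $y\to0$ uniformly, its time-averaged volume converges to $\mu_{\rm phys}\otimes\delta_0$. Theorem 1 applies because its proof uses only $C^1$ regularity. ∎

### 5.2 The Wasserstein Residual

The analysis of Anonymous (2027) starts from $W_2(q,\mathcal P_tq)$. With this residual, maximum entropy can select the wrong measure even for constant contraction.

**Proposition 1.** *On $U=[0,1]\times[-1,1]^2$, let $F(x,y,z)=(x-x^3,\,-x^2y,\,-(5-4x^2)z)$. Then $\operatorname{div}F=-4$, and almost every orbit converges to $(1,0,0)$. As $\varepsilon\to0$, the minimizers of $\mathcal H(q)$ subject to $\mathbb E\,W_2^2(q,\mathcal P_{\delta t}q)\le\varepsilon^2$ concentrate on the unstable equilibria $\{(0,y,0)\}$.*

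### 5.3 Moving Targets

IMG freezes its evolved samples, fits them, and repeats. With the residual in Eq. 3, exact fitting, and an entropy penalty $\eta>0$, this update is

$$q_{k+1}=\arg\min_q\ \big\{\mathbb E\,\mathrm{KL}(\mathcal P_{\delta t}q_k\|q)+\eta\,\mathcal H(q)\big\}.\tag{11}$$

**Theorem 4 (Selection with moving targets).** *Assume $\operatorname{div}F=-\gamma<0$ and $\mathcal P_tm\to\mu$. For every bounded initial density $q_0$, the iterates $q_k$, $k\ge1$, have densities bounded above and away from zero uniformly in $k$, and $\mathcal H(q_k)\le1/\eta$. For every continuous $\varphi$,*

$$\lim_{\eta\to0}\ \sup_{q_0}\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^K|q_k(\varphi)-\mu(\varphi)|=0.$$

The penalty prevents collapse and removes the dependence on initialization. In contrast, the unpenalized update preserves the initial mass of every basin.

## 6 CONCLUSION

Short-time self-consistency determines the physical measure when it is measured in relative entropy and combined with maximum entropy. The property that makes this work is constant phase-space contraction. Standard fluid discretizations have it, one extra coordinate supplies it in general, and its periodic-orbit form is necessary on mixing hyperbolic attractors.

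## 7 LIMITATIONS AND FUTURE WORK

The results concern population objectives for finite-dimensional deterministic systems. They do not cover stochastic gradient training of a particular network or the unweighted loss used in the IMG experiments. Theorem 4 controls most iterates and does not assert convergence to a fixed point.

We also claim no speedup over simulation. The optimizer has mean age about $\mathcal H_*/\gamma$, so each unit of burn-in costs $\gamma$ units of entropy. This cost is large for finely resolved turbulence. Whether an analogous principle holds on a reduced set of resolved modes remains open.

## A PROOF OF THEOREM 1

In all appendices we replace $F$ by $\Delta T\,F$, so that $\Delta T=1$. We write $N=\varepsilon^{-1/2}$ and

$$J_t(u)=\det D\Phi^t(u)=\exp\int_0^t\operatorname{div}F(\Phi^su)\,ds.$$

We repeatedly use the Gibbs inequality

$$q(g)\le\mathrm{KL}(q\|p)+\log p(e^g).\tag{12}$$

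A *profile* is a probability density $w$ on $[0,\infty)$, extended by zero to $\mathbb R$. Its survival function, mean, and residual are

$$S_w(t)=\int_t^\infty w,\qquad\langle w\rangle=\int_0^\infty S_w,\qquad r(w)=\int_0^1\mathrm{KL}(w(\cdot-s)\|w)\,ds.$$

### A.1 Existence and Age Coordinates

Let $w$ have finite mean and $r(w)\le\varepsilon$. Put

$$X=\int w(t)\log J_t\,dt,\qquad\kappa=\frac{e^Xm}{m(e^X)},\qquad q=\int w(t)\,\mathcal P_t\kappa\,dt.$$

The measures $q$ and $\mathcal P_sq$ are the images of $\kappa\otimes w$ and $\kappa\otimes w(\cdot-s)$ under $(u,t)\mapsto\Phi^tu$. Data processing gives $\mathcal R(q)\le r(w)$. Since $\mathcal H(\mathcal P_t\kappa)=\mathcal H(\kappa)-\kappa(\log J_t)$, convexity gives $\mathcal H(q)\le\mathcal H(\kappa)-\kappa(X)=-\log m(e^X)$. Hence

$$\mathcal H_*(\varepsilon)\le-\log\int\exp\left(\int_0^\infty S_w(t)\operatorname{div}F(\Phi^tu)\,dt\right)m(du).\tag{13}$$

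An exponential profile of mean $L$ has $r=1/(2L)$, so $\mathcal H_*(\varepsilon)<\infty$. The functionals $\mathcal R$ and $\mathcal H$ are convex and weakly lower semicontinuous, and $\mathcal H$ is strictly convex where finite. Compactness now gives a unique minimizer.

**Lemma 1 (Age coordinates).** *Suppose $\Lambda=\bigcap_{t\ge0}\Phi^tU$ has zero volume. For $u\in U\setminus\Lambda$, let $A(u)=\max\{t\ge0:u\in\Phi^tU\}$, and let $\Sigma=\{A=0\}$. Then $(x,t)\mapsto\Phi^tx$ is a Borel isomorphism from $\Sigma\times[0,\infty)$ to $U\setminus\Lambda$. In these coordinates,*

$$m(dx,dt)=c_0J_t(x)\,\nu(dx)\,dt\tag{14}$$

*for a probability measure $\nu$ and a constant $c_0>0$. Every $q\ll m$ has the form $\kappa(dx)\,w_x(t)\,dt$ with $\kappa\ll\nu$, and*

$$\mathcal R(q)=\int r(w_x)\,\kappa(dx).\tag{15}$$

*Proof.* The sets $\Phi^tU$ are compact and decreasing. The maximum defining $A$ is attained by continuity, and $\{A\ge t\}=\Phi^tU\setminus\Lambda$ is Borel. Injectivity of $\Phi^s$ gives $A(\Phi^su)=A(u)+s$. The stated map is thus a Borel bijection, hence an isomorphism, and $\Phi^s$ acts by $t\mapsto t+s$.

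The change-of-variables formula and $J_{t+s}(x)=J_s(\Phi^tx)J_t(x)$ show that $J_t(x)^{-1}m(dx,dt)$ gives equal mass to a set and its forward translates. This measure is finite on $\Sigma\times[0,1]$. It is therefore the product of a finite measure and Lebesgue measure, which proves Eq. 14. Finally, $\mathcal P_sq=\kappa(dx)\,w_x(t-s)\,dt$, so Eq. 15 is the chain rule for relative entropy. ∎

### A.2 Profiles with Small Residual

**Lemma 2 (Averaging).** *For $1\le T\le L$ and measurable $g$ with $|g|\le1$,*

$$\sup_{0\le s\le T}\|w(\cdot-s)-w\|_1\le17\,T\sqrt{r(w)},\tag{16}$$

$$\left|\int wg\right|\le17\,T\sqrt{r(w)}+\frac{\langle w\rangle}L+\frac2T\sup_{t\le2L}\left|\int_0^tg\right|.\tag{17}$$

*Proof.* The first step adapts the random-duration argument of Anonymous (2027). Put $d(s)=\|w(\cdot-s)-w\|_1$. Pinsker's inequality gives $\int_0^1d\le\sqrt{2r(w)}$. For $t\le1/2$, averaging $d(t)\le d(s)+d(s+t)$ over $s\in[0,1/2]$ gives $d(t)\le4\sqrt{2r(w)}$. Subadditivity and $\lceil2T\rceil\le3T$ prove Eq. 16.

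By Eq. 16, replacing $g(t)$ with $T^{-1}\int_t^{t+T}g$ changes $\int wg$ by at most the first term in Eq. 17. After this replacement, the region $t>L$ contributes at most the second term, and the region $t\le L$ at most the third. ∎

Let $\mathcal W$ be the set of profiles that are absolutely continuous on $\mathbb R$, have finite mean, and have finite Fisher information $I(w)=\int w'^2/w$. They are bounded and vanish at zero. For Lipschitz $G:[0,1]\to[0,\infty)$ with $G(0)=0$, define

$$c_G=\inf_{w\in\mathcal W}\sqrt{I(w)/6}\int_0^\infty G(S_w(s))\,ds.\tag{18}$$

The expression being minimized is invariant under dilation of $w$.

**Lemma 3 (Scaling limit).**

*(a) Suppose the profiles $Nw_N(N\,\cdot)$ converge weakly to a probability measure $w$ with finite mean, and $N^2r(w_N)\to\rho<\infty$. Then $w\in\mathcal W$ and $I(w)\le6\rho$.*

*(b) For each $\delta>0$ there is $w\in\mathcal W$ with $\int G(S_w)\le c_G+\delta$ and $r(N^{-1}w(\cdot/N))\le N^{-2}$ for all large $N$.*

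*(c) For $G(\beta)=\beta$, we have $c_G=c_*$. The only $w\in\mathcal W$ with $I(w)\le6$ and $\langle w\rangle\le c_*$ is $w_*$, and $\langle w_*\rangle=c_*$.*

*Proof.* (a) Let $f\in C_c^\infty(\mathbb R)$, and let $v$ be any profile. Eq. 12 with $g=hf$ and $\log z\le z-1$ give

$$\mathrm{KL}(v(\cdot-h)\|v)\ge\int\big[hf(s+h)-e^{hf(s)}+1\big]v(s)\,ds=h^2\int(f'-f^2/2)\,v+O(h^3),$$

uniformly in $v$. Take $v=Nw_N(N\,\cdot)$ and $h=\delta t/N$. Since $\mathbb E\,\delta t^2=1/3$, the limit is $\int(f'-f^2/2)\,dw\le3\rho$. Rescaling $f$ yields $(\int f'\,dw)^2\le6\rho\int f^2\,dw$.

By the Riesz representation theorem, the distributional derivative of $w$ is $jw$ with $\int j^2\,dw\le6\rho$. This derivative is a finite measure, so $w$ has a density. The derivative is then an integrable function, so the density is absolutely continuous and $I(w)\le6\rho$.

(b) For $w\in\mathcal W$, the function $\psi=\sqrt w$ belongs to $H^1_0(0,\infty)\cap L^2(s\,ds)$, and $I(w)=4\int\psi'^2$. Approximate $\psi$ in this space by $\xi\in C_c^\infty(0,\infty)$ with $\int\xi^2=1$. Fisher information is convex, and $\int|S_w-S_v|\le\int s|w-v|$. The infimum in Eq. 18 can therefore be restricted to profiles

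$$w(s)=(1-\lambda)\xi(s)^2+\lambda s^2e^{-s}/2,\qquad0<\lambda<1.$$

For these profiles, $\ell=\log w$ satisfies $|\ell''(s)|\le C(1+s^{-2})$. Also, $\int w\ell'=0$ and $-\int w\ell''=I(w)$. Taylor's formula and dominated convergence give, as $h\downarrow0$,

$$\mathrm{KL}(w(\cdot-h)\|w)=\int w(s)[\ell(s)-\ell(s+h)]\,ds=\tfrac12h^2I(w)+o(h^2).$$

Thus $N^2r(N^{-1}w(\cdot/N))\to I(w)/6$. Choose a near-minimizer of this form and dilate it until $I(w)$ is slightly below $6$.

(c) Put $K=\int\psi'^2$ and $V=\int s\psi^2$. The Dirichlet operator $-d^2/ds^2+\lambda s$ on $(0,\infty)$ has simple lowest eigenvalue $a_1\lambda^{2/3}$, with eigenfunction $\mathrm{Ai}(\lambda^{1/3}s-a_1)$. Hence $K+\lambda V\ge a_1\lambda^{2/3}$ for all $\lambda>0$. Optimizing in $\lambda$ gives $\lambda=2K/V$ and $KV^2\ge4a_1^3/27$, with equality exactly for these eigenfunctions. Therefore

$$\sqrt{I(w)/6}\,\langle w\rangle=\sqrt{2K/3}\,V\ge c_*.$$

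Under the stated constraints, equality forces $K=3/2$, $V=c_*$, and $\lambda^{1/3}=3/\sqrt{2a_1}$. ∎

### A.3 Proof of the Theorem

**Part 1: The optimizer has no preference among entry points.** Since $m(\Phi^tU)=e^{-\gamma t}$, Lemma 1 applies and gives $m=\nu\otimes e_\gamma$, where $e_\gamma(t)=\gamma e^{-\gamma t}$. Let $q=\kappa(dx)w_x(t)dt$ have finite entropy and $\mathcal R(q)\le\varepsilon$. Let $\bar w=\int w_x\,d\kappa$ be its age marginal. The chain rule, Eq. 15, and convexity of $r$ give

$$\mathcal H(q)=\mathrm{KL}(q\|\nu\otimes\bar w)+\mathcal H(\nu\otimes\bar w),\qquad\mathcal R(\nu\otimes\bar w)=r(\bar w)\le\varepsilon.$$

Consequently,

$$\boxed{\mathrm{KL}(\kappa\|\nu)\le\mathrm{KL}(q\|\nu\otimes\bar w)\le\mathcal H(q)-\mathcal H_*(\varepsilon).}\tag{19}$$

In particular, $q_\varepsilon=\nu\otimes w_\varepsilon$, where $w_\varepsilon$ minimizes $\mathrm{KL}(w\|e_\gamma)$ subject to $r(w)\le\varepsilon$. This proves Eq. 5.

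**Part 2: The age profile and its cost.** Eq. 13 and Lemma 3(b,c) give $\limsup\mathcal H_*/N\le\gamma c_*$. For $0<\lambda<\gamma$, Eq. 12 gives

$$(\gamma-\lambda)\,q(A)\le\mathcal H(q)+\log(\gamma/\lambda).\tag{20}$$

With $\lambda=1/N$, this yields $\langle w_\varepsilon\rangle\le(c_*+o(1))N$. The rescaled profiles $Nw_\varepsilon(N\,\cdot)$ are therefore tight. By Lemma 3(a), every limit has Fisher information at most $6$ and mean at most $c_*$. By Lemma 3(c), it equals $w_*$. Lower semicontinuity of the mean and Eq. 20 now give $\liminf\mathcal H_*/N\ge\gamma c_*$. This completes (ii) and (iii).

**Part 3: The limit is physical.** Let $\varphi$ be continuous with $|\varphi|\le1/2$, and put $g(t)=\mathcal P_t\nu(\varphi)-\mu_{\rm phys}(\varphi)$. By the formula for $m$ in Eq. 5,

$$\left|\int_0^t\mathcal P_sm(\varphi)\,ds-\int_0^t\mathcal P_s\nu(\varphi)\,ds\right|\le1/\gamma.$$

Hence $\int_0^tg=o(t)$. Apply Eq. 17 with $T=\theta N$ and $L=MN$, where $0<\theta<M$. It gives

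$$\limsup_{\varepsilon\to0}|q_\varepsilon(\varphi)-\mu_{\rm phys}(\varphi)|\le17\theta+c_*/M.$$

Letting $\theta\to0$ and $M\to\infty$ proves (i). ∎

## B PROOF OF THEOREM 2

Write $\tilde q_\varepsilon=\kappa_N(dx)w_x(t)dt$ and $\Delta_N=\mathcal H(\tilde q_\varepsilon)-\mathcal H_*(\varepsilon)$. In both cases, Eq. 20 gives $\tilde q_\varepsilon(A)\le CN$. The existence and value of $\mu_u$ are constant along orbits, so $\mu_x$ exists for $\nu$-almost every $x$.

Fix a continuous $\varphi$ with $|\varphi|\le1/2$, and fix $0<\theta<M$. Set

$$g_x(t)=\varphi(\Phi^tx)-\mu_x(\varphi),\qquad D_N(x)=\frac1N\sup_{t\le2MN}\left|\int_0^tg_x\right|\le2M.$$

Apply Eq. 17 to each $w_x$ and integrate. Eq. 15 and Jensen's inequality give

$$\left|\tilde q_\varepsilon(\varphi)-\int\mu_x(\varphi)\,d\kappa_N\right|\le17\theta+\frac CM+\frac2\theta\,\kappa_N(D_N).\tag{21}$$

Let $B_N=\{D_N>\delta\}$. If $\nu(B_N)=0$, then $\kappa_N(B_N)=0$. Otherwise, Eq. 19 and Eq. 12 with $g=\mathbf 1_{B_N}\log(1/\nu(B_N))$ give

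$$\kappa_N(B_N)\le\frac{\Delta_N+\log2}{\log(1/\nu(B_N))}.\tag{22}$$

**Part 1: Bounded excess.** We have $D_N\to0$ almost everywhere for $\nu$, so the right side of Eq. 22 tends to zero for each $\delta>0$. Thus $\kappa_N(D_N)\to0$. Since $\theta$ and $M$ are arbitrary, the left side of Eq. 21 tends to zero.

By Eq. 19, the densities $d\kappa_N/d\nu$ are uniformly integrable. Every subsequence has a further subsequence converging weakly in $L^1(\nu)$ to a probability density $b$. The corresponding limit of $\tilde q_\varepsilon$ is $\int\mu_x\,b(x)\,\nu(dx)$. This proves (i) with $m'=(b\nu)\otimes e_\gamma$.

**Part 2: Sublinear excess.** Now $\Delta_N=o(N)$. If $x\in B_N$, there is an integer $n\in[\delta N-1,2MN]$ such that, for all $s\in[0,1]$ and large $N$,

$$\left|\int_s^{s+n}g_x\right|\ge\delta N-3>\frac{\delta n}{4M}.$$

Thus $B_N\times[0,1]$ lies in a union of at most $2MN$ deviation sets from Eq. 7, each exponentially small in $N$. Since $m(B_N\times[0,1])=(1-e^{-\gamma})\nu(B_N)$, we obtain $\nu(B_N)\le e^{-cN}$ for some $c>0$ and large $N$. Eqs. 22 and 21 prove (ii). ∎

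## C PROOF OF THEOREM 3

### C.1 Hyperbolic Estimates

Let $B_x(\delta,T)=\{u:|\Phi^su-\Phi^sx|\le\delta\text{ for }0\le s\le T\}$. A set is $(\delta,T)$-separated if none of its points lies in this ball around another. We use the following standard results (Bowen, 1972; Bowen & Ruelle, 1975; Fisher & Hasselblatt, 2019), with $\delta>0$ sufficiently small.

- **(H1) Stable manifolds.** There is $t_0$ such that each $u\in U$ has an $x\in\Lambda$ with $|\Phi^su-\Phi^sx|\le\delta$ for all $s\ge t_0$.
- **(H2) Volume lemma.** For $x\in\Lambda$, the ratio of $m(B_x(\delta,T))$ to $\exp(-\int_0^T\chi(\Phi^sx)\,ds)$ is bounded above and away from zero, uniformly in $x$ and $T$.
- **(H3) Specification.** Given $n$, there is $t_1$ with the following property. For $T>t_1$ and $x_0,\dots,x_{n-1}\in\Lambda$, some $x\in\Lambda$ satisfies $\Phi^{jT}x\in B_{x_j}(\delta,T-t_1)$ for all $j$.
- **(H4) Pressure.** The upper and lower exponential growth rates of $\sup_E\sum_{x\in E}\exp\int_0^T(f-\chi)(\Phi^sx)\,ds$, over $(\delta,T)$-separated $E\subset\Lambda$, tend to $\Pi(f)$ as $\delta\to0$. The entropy $h$ is upper semicontinuous.
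- **(H5) Equilibrium states.** For Hölder $f$, the maximizer in Eq. 8 is unique and ergodic. Two Hölder functions have the same maximizer exactly when their difference has the same average on all periodic orbits.
- **(H6) Attractors.** On a hyperbolic basic set, $\max_\mu[h(\mu)-\mu(\chi)]\le0$, with equality exactly for attractors. For an attractor, the maximizer is its physical measure.

**Lemma 4 (Successive blocks).** *For continuous $f_0,\dots,f_{n-1}$ on $U$,*

$$\lim_{T\to\infty}\frac1T\log\int\exp\left(\sum_j\int_{jT}^{(j+1)T}f_j(\Phi^su)\,ds\right)m(du)=\sum_j\Pi(f_j).$$

*Proof.* Write $Z_j(E,T)=\sum_{x\in E}\exp\int_0^T(f_j-\chi)(\Phi^sx)\,ds$. Below, $o_\delta(1)$ comes from uniform continuity and tends to zero with $\delta$.

For the upper bound, take a maximal $(\delta,T)$-separated set $E\subset\Lambda$. Assign to each $u$ a shadow $x$ from (H1) and a tuple $(x_j)\in E^n$ with $\Phi^{jT}x\in B_{x_j}(\delta,T)$. For each tuple that occurs, fix one such shadow $x$. Every $u$ with that tuple satisfies $\Phi^{t_0}u\in B_{\Phi^{t_0}x}(3\delta,nT-t_0)$. By (H2), the integral is at most

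$$C_\delta\,e^{nT o_\delta(1)}\prod_jZ_j(E,T).$$

For the lower bound, take any $(4\delta,T-t_1)$-separated sets $E_j\subset\Lambda$. Each tuple in $\prod_jE_j$ has a shadow $x$ from (H3). The balls $B_x(\delta,nT)$ lie in $U$ and are disjoint for distinct tuples. By (H2), the integral is at least

$$C_\delta^{-1}e^{-nT o_\delta(1)}\prod_jZ_j(E_j,T-t_1).$$

Apply (H4) to both bounds and let $\delta\to0$. ∎

**Volume decay.** Put $G(\beta)=-\Pi(\beta\operatorname{div}F)$. This function is Lipschitz and concave, and $G(0)=0$ by (H6). The integral of $\operatorname{div}F-\chi$ against an invariant measure is its integrated sum of stable Lyapunov exponents. Thus $\Pi(\operatorname{div}F)$ is the maximum in (H6) for the reversed flow.

The set $\Lambda$ is not an attractor for that flow. Otherwise the backward orbits of a neighborhood would remain in $U$, making $\Lambda$ both open and compact. Hence $G(1)>0$, and $G(\beta)\ge\beta G(1)$ on $[0,1]$.

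Lemma 4 gives $m(\Phi^tU)=m(J_t)=e^{-G(1)t+o(t)}$. Lemma 1 therefore applies, and $A$ has an exponential moment under $m$. By Eq. 12,

$$q(A)\le C(\mathcal H(q)+1).\tag{23}$$

**First variation.** Fix a continuous $\varphi$ with $|\varphi|\le1$. There is a nondecreasing function $\omega\le2$ with $\omega(0+)=0$ such that

$$\Pi(\beta\operatorname{div}F+y\varphi)\le-G(\beta)+y\,\mu_\beta(\varphi)+|y|\,\omega(|y|)\qquad(0\le\beta\le1,\ y\in\mathbb R).\tag{24}$$

Indeed, let $\mu_{\beta,y}$ be a maximizer for the left side. That side is then at most $-G(\beta)+y\mu_{\beta,y}(\varphi)$. Upper semicontinuity and uniqueness imply $\mu_{\beta,y}\to\mu_{\beta_0}$ as $(\beta,y)\to(\beta_0,0)$. In particular, $\beta\mapsto\mu_\beta$ is continuous. By compactness of $[0,1]$, we may take $\omega(s)=\sup_{\beta,\,|y|\le s}|\mu_{\beta,y}(\varphi)-\mu_\beta(\varphi)|$.

### C.2 Proof of the Theorem

We first bound the optimal entropy from above. We then prove a matching lower bound with a small linear perturbation, which identifies the limit.

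**Part 1: Upper bound.** Take $w$ from Lemma 3(b), and use $N^{-1}w(\cdot/N)$ in Eq. 13. Approximate $S_w$ in $L^1$ by the step function equal to $S_w(j\theta)$ on $[j\theta,(j+1)\theta)$ for $j<n$, and zero afterward. This changes the right side of Eq. 13 by at most $N\|\operatorname{div}F\|_\infty$ times the $L^1$ error. For the step function, Lemma 4 evaluates that side as $N\theta\sum_jG(S_w(j\theta))+o(N)$. Refining the approximation gives

$$\limsup\mathcal H_*/N\le c_G.$$

Now consider any subsequence along which $\tilde q_\varepsilon\to q_\infty$ and $\mathcal H(\tilde q_\varepsilon)/N\to H$. We have $H\le c_G$, and it suffices to show $q_\infty=\bar\mu$. Write $\tilde q_\varepsilon=\kappa(dx)w_x(t)dt$ and $b=d\kappa/d\nu$, suppressing the dependence on $N$.

**Part 2: A limiting random profile.** Under $\kappa$, regard $(Nw_x(N\,\cdot),N^2r(w_x))$ as a random element of the compact space $\mathrm{Prob}([0,\infty])\times[0,\infty]$. Pass to a subsequence converging in law to $(w,\rho)$. Eqs. 15 and 23 and lower semicontinuity give $\mathbb E\rho\le1$ and $\mathbb E\langle w\rangle<\infty$.

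By the Skorokhod representation theorem and Lemma 3(a), almost surely $w\in\mathcal W$ and $I(w)\le6\rho$. Eq. 18 and Jensen's inequality yield

$$\mathbb E\int_0^\infty G(S_w)\ge c_G\,\mathbb E\rho^{-1/2}\ge c_G.\tag{25}$$

**Part 3: A perturbed lower bound.** Fix $M\ge1$, an integer $n\ge1$, and $|z|\le1$. Put $\theta=M/n$, $T=\theta N$, $L=MN$, and $I_j=[jT,(j+1)T)$ for $0\le j<n$. For each $x$, define

$$p_j=\int_{I_j}w_x,\qquad\alpha=\sum_jp_j,\qquad\beta_j=\frac1\alpha\sum_{i=j}^{n-1}p_i,\qquad f_j=\beta_j\operatorname{div}F+\frac{zp_j}{\alpha\theta}\,\varphi.$$

Set $\beta_j=0$ and $f_j=0$ when $\alpha=0$. Each $f_j$ belongs to the compact family

$$\mathcal F=\{\beta\operatorname{div}F+y\varphi:0\le\beta\le1,\ |y|\le1/\theta\}.$$

To handle the dependence of $f_j$ on $x$, let

$$Y(u)=\sum_j\sup_{f\in\mathcal F}\left(\int_{I_j}f(\Phi^su)\,ds-T\,\Pi(f)\right)\ge0.$$

The map $\Pi$ is $1$-Lipschitz in the supremum norm. Covering $\mathcal F$ by finite nets and applying Lemma 4 gives $\log m(e^Y)=o(N)$. For $s\in[0,1]$, the difference $|Y\circ\Phi^s-Y|$ is bounded independently of $N$. Eq. 14 therefore also gives $\log\nu(e^Y)=o(N)$.

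The density of $\tilde q_\varepsilon$ with respect to $m$ is $b(x)w_x(t)/(c_0J_t(x))$. Discarding ages above $L$ and using $s\log s\ge-1$, we obtain

$$\mathcal H(\tilde q_\varepsilon)\ge\int b\alpha\log b\,d\nu+\mathbb E_\kappa\int_0^Lw_x\log w_x\,dt-\mathbb E_\kappa\int_0^Lw_x\log J_t\,dt-O(1).\tag{26}$$

For the first two terms we use $s\log s\ge sg-e^g$. With $g=Y-\log\nu(e^Y)$, the first is at least

$$\int b\alpha\log(b\alpha)\,d\nu\ge\mathbb E_\kappa[\alpha Y]-o(N).$$

With $g=-\log L$, the second is at least $-\log L-1$. For the third, note that $|\int_s^Lw_x-\alpha\beta_j|\le p_j$ for $s\in I_j$. Hence

$$\int_0^Lw_x\log J_t\,dt=\int_0^L\left(\int_s^Lw_x\right)\operatorname{div}F(\Phi^sx)\,ds=\alpha\sum_j\beta_j\int_{I_j}\operatorname{div}F(\Phi^sx)\,ds+O(T).$$

Bound $Y(x)$ from below using the functions $f_j$. The divergence terms in Eq. 26 cancel, leaving

$$\frac{\mathcal H(\tilde q_\varepsilon)}N\ge z\,\mathbb E_\kappa\sum_j\frac{p_j}T\int_{I_j}\varphi(\Phi^sx)\,ds-\mathbb E_\kappa\Big[\theta\alpha\sum_j\Pi(f_j)\Big]-C\theta-o(1).$$

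By Eq. 16, replacing $w_x$ with its averages on blocks of length $T$ changes it by at most $34T\sqrt{r(w_x)}$ in $L^1$. By Eq. 23, ages above $L$ have mass at most $C/M$. The first expectation is therefore within $34\theta+C/M$ of $\tilde q_\varepsilon(\varphi)$.

The quantity $\theta\alpha\sum_j\Pi(f_j)$ is a continuous function of $(p_j)$, bounded in absolute value by $\alpha(M\|\operatorname{div}F\|_\infty+1)$. The limiting profile has no atoms, so we may pass to the limit in law. With $p_j$ now equal to $\int_{j\theta}^{(j+1)\theta}w$,

$$H\ge z\,q_\infty(\varphi)-\mathbb E\Big[\theta\alpha\sum_j\Pi(f_j)\Big]-C(\theta+1/M),\tag{27}$$

where $C$ is independent of $n$, $M$, and $z$.

**Part 4: Identification of the limit.** Let $n\to\infty$ with $M$ fixed. Here $\alpha=\int_0^Mw$. When $\alpha>0$, put $\beta(s)=\alpha^{-1}\int_s^Mw$. Since $w$ is continuous, the bracket in Eq. 27 converges boundedly to

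$$\alpha\int_0^M\Pi\left(\beta(s)\operatorname{div}F+\frac{zw(s)}\alpha\,\varphi\right)ds,$$

interpreted as zero when $\alpha=0$. Apply Eq. 24 and substitute $d\beta=-w(s)\,ds/\alpha$ in its linear term. The last expression is at most

$$-\alpha\int_0^MG(\beta(s))\,ds+z\alpha\,\bar\mu(\varphi)+|z|\,\alpha\,\omega(|z|\|w\|_\infty/\alpha).$$

As $M\to\infty$, almost surely $\alpha\to1$ and $\beta(s)\to S_w(s)$. Fatou's lemma, boundedness of $\omega$, and Eq. 25 give

$$\boxed{H\ge c_G+z\,[q_\infty(\varphi)-\bar\mu(\varphi)]-|z|\,\mathbb E\,\omega(2|z|\|w\|_\infty).}$$

Recall that $H\le c_G$. Divide by $|z|$ and let $z\to0$ with each sign. Bounded convergence gives $q_\infty(\varphi)=\bar\mu(\varphi)$, which proves Eq. 9.

Finally, if all periodic averages of $\operatorname{div}F$ agree, (H5) gives $\mu_\beta=\mu_0$ for every $\beta$. Otherwise each $\mu_\beta$ with $\beta>0$ is ergodic and different from $\mu_0$, so it gives zero mass to the basin of $\mu_0$. That basin has $\mu_0$-measure one and $\bar\mu$-measure zero. ∎

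## D PROOF OF PROPOSITION 1

Direct calculation shows that $U$ is forward invariant, $\operatorname{div}F=-4$, and every orbit with $x>0$ converges to $(1,0,0)$. Let $D$ be the distance to the set of equilibria $Z=\{(1,0,0)\}\cup\{(0,y,0):|y|\le1\}$. For $t\le1$, Grönwall's inequality gives $|\Phi^tu-u|\le CD(u)$ and $D(\Phi^tu)\ge cD(u)$.

The uniform law on $[0,c'\varepsilon]\times[-1,1]\times[-c'\varepsilon,c'\varepsilon]$ is therefore feasible for a small constant $c'$. The minimizer $q$ thus satisfies

$$\mathcal H(q)\le2\log(1/\varepsilon)+O(1).\tag{28}$$

Let $V=(1-x^2)^2+x^2y^2/2+z^2$. Its gradient vanishes on $Z$, so $|\nabla V|\le CD$. Treating $x^2\le3/4$ and $x^2\ge3/4$ separately gives

$$F\cdot\nabla V=-x^2\big[4(1-x^2)^2+(2x^2-1)y^2\big]-2(5-4x^2)z^2\le-D^2/4.$$

An optimal coupling of $q$ and $\mathcal P_tq$ now yields, for $t\le1$,

$$ct\,q(D^2)\le q(V)-\mathcal P_tq(V)\le C\big[q(D^2)^{1/2}\,W_2(q,\mathcal P_tq)+W_2^2(q,\mathcal P_tq)\big].$$

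Averaging over $t$ gives $q(D^2)\le C\varepsilon^2$.

Apply Eq. 12 with $g=-D^2/\varepsilon^2+(2+\mathbf 1_{x>1/2})\log(1/\varepsilon)$. The segment has codimension two and the sink has codimension three, so $m(e^g)=O(1)$. Hence

$$\mathcal H(q)\ge\big(2+q\{x>1/2\}\big)\log(1/\varepsilon)-O(1).$$

Comparison with Eq. 28 gives $q\{x>1/2\}\to0$. Together with $q(D^2)\to0$, this proves the claim. ∎

## E PROOF OF THEOREM 4

Identify measures with their densities relative to $m$, and use age coordinates. Let $\bar{\mathcal P}=\int_0^1\mathcal P_s\,ds$. The target $p_k=\bar{\mathcal P}q_k$ is

$$p_k(x,t)=\int_0^{\min(1,t)}e^{\gamma s}q_k(x,t-s)\,ds.\tag{29}$$

**Part 1: The iterates stay bounded.** Up to a constant, Eq. 11 minimizes $\int(-p_k\log q+\eta q\log q)\,dm$. Pointwise minimization of the strictly convex Lagrangian gives

$$p_k=q_{k+1}(c_k+\eta\log q_{k+1}),\qquad q_{k+1}\ge e^{-c_k/\eta}.\tag{30}$$

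The mass of this solution decreases continuously from infinity to zero as $c_k$ increases, so one value of $c_k$ normalizes it. The lower bound in Eq. 30 forces $c_k\ge0$, and integration gives $c_k=1-\eta\mathcal H(q_{k+1})\le1$. Thus $\mathcal H(q_{k+1})\le1/\eta$ and $q_{k+1}\ge e^{-1/\eta}$.

Let $B=\max\{\|q_0\|_\infty,\exp(e^\gamma/\eta)\}$. If $q_k\le B$, then $p_k\le e^\gamma B\le B(c_k+\eta\log B)$, so $q_{k+1}\le B$.

**Part 2: Dependence on the entry point decays.** For $k\ge1$, let $O_k<\infty$ be the essential supremum of $|\log q_k(x,t)-\log q_k(x',t)|$ over $x,x',t$. By Eq. 29, the corresponding quantity for $p_k$ is at most $O_k$. In Eq. 30, the derivative of $\log p_k$ with respect to $\log q_{k+1}$ is at least $1+\eta/(1+\eta\log B)$. Hence $O_k\to0$ geometrically. If $\bar w_k$ is the age marginal of $q_k$, then

$$\|q_k-\nu\otimes\bar w_k\|_1\le e^{O_k}-1\to0.\tag{31}$$

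**Part 3: Most updates follow the dynamics.** Comparing $q_{k+1}$ with the competitor $p_k$ gives

$$\mathrm{KL}(p_k\|q_{k+1})+\eta\mathcal H(q_{k+1})\le\eta\mathcal H(p_k)\le\eta\big(\mathcal H(q_k)+\gamma/2\big).$$

Sum over $k$ and apply Pinsker's inequality. Since $\bar{\mathcal P}$ does not increase $L^1$ distances, for each fixed $n$,

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\|q_{k+n}-\bar{\mathcal P}^nq_k\|_1\le n\sqrt{\eta\gamma}.\tag{32}$$

For $C^1$ observables, Eq. 5 and integration by parts give $\mathcal P_t\nu(\varphi)=\mathcal P_tm(\varphi-\gamma^{-1}F\cdot\nabla\varphi)$. The limit $\mu$ is invariant, so $\mathcal P_t\nu\to\mu$. The operator $\bar{\mathcal P}^n$ adds $n$ independent uniform durations to the age. Therefore, for continuous $\varphi$,

$$\delta_n:=\sup_w\big|\bar{\mathcal P}^n(\nu\otimes w)(\varphi)-\mu(\varphi)\big|\longrightarrow0,$$

where the supremum is over all profiles. By Eqs. 31 and 32, the limit superior in Theorem 4 is at most $\delta_n+n\|\varphi\|_\infty\sqrt{\eta\gamma}$ for every $q_0$. Let $\eta\to0$ and then $n\to\infty$. ∎
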